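# The cost of the hard phase in $\ell_0$ compressed sensing at high compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing has a hard phase, in which the $\ell_0$-norm minimizer is the signal but message passing stalls behind a free-energy barrier. We compute the cost of crossing this barrier when the signal has $k\to\infty$ non-zero entries out of $N$, with $k/N\to0$, and there are $M\sim a\,k\log(N/k)$ Gaussian measurements. To every signal we attach an explicit barrier height $H$. From noiseless measurements, a beam search that knows nothing about the signal recovers it exactly in time $e^{H+o(M)}\mathrm{poly}(N)$. We then consider backtracking searches whose branches do not communicate and see the matrix through few matrix–vector products: $o(M)$ per branch at fixed signal-to-noise ratio, or $o(M/\log N)$ at polynomially small noise. This class contains message passing with restarts or with arbitrary hints. Up to an arbitrarily small change in the target, the smallest such search that reaches a fixed relative error has size $e^{H+o(M)}$, where $H$ is the highest barrier before that error. For Gauss–Bernoulli signals, $H$ has a closed form and equals the barrier of the replica-symmetric potential to leading order.

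## I. Introduction

Compressed sensing aims to reconstruct a vector $x_o\in\mathbb R^N$ with $k$ non-zero entries from $M\ll N$ linear measurements [1]. Without noise, $\ell_0$-norm minimization succeeds as soon as $M>k$. For Gaussian matrices and Gaussian amplitudes, the known efficient algorithms need of order $k\log(N/k)$ measurements. The region in between is the *hard phase*. Statistical physics attributes it to a metastable state, separated from the signal by a barrier in the replica-symmetric potential [2].

Barbier, Lucibello, Saglietti, Krzakala and Zdeborová [3] studied this picture for the $\ell_0$-regularized cost. Their approximate survey propagation (ASP) algorithms improve on the LASSO without using the signal distribution. Below their threshold, however, only an informed initialization leads to the signal. A hard phase also remains for the log-sum penalty [4]. Two questions follow. How much time does $\ell_0$ minimization take in the hard phase? How much information must an informed initialization contain?

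Earlier results mostly locate the hard phase.

- Approximate message passing (AMP) is optimal among a class of first-order methods with a bounded number of iterations [5].
- For binary signals there is an overlap gap [6], and sparse regression has low-degree lower bounds [7].
- In the spiked Wigner model, polynomials of sublinear degree do not beat a stable AMP fixed point [8].

For sparse principal component analysis, running times have been matched with free-energy wells up to logarithmic factors in the exponent [9,10]. It is not evident that the height of the replica barrier should be the exact exponent of any algorithm, since the metastable state is expected to be glassy [11].

We show that at high compression, $k/N\to0$, it is the exact exponent. Our results come in three parts.

First, we give an algorithm. For every signal, forward selection with a beam of width $e^{H+o(M)}$ solves the noiseless $\ell_0$ problem (Theorem 1). Here $H$ is an explicit function of the sorted amplitudes.

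Second, we show that $H$ is the optimal exponent among *first-order searches* (Theorems 2 and 3). These are backtracking algorithms with unlimited computing power whose branches do not communicate. Each branch sees the matrix through a limited number of products with arbitrary vectors. The lower bound is the main technical result. It requires some noise, which may be polynomially small. When there is a single barrier, $H+o(M)$ is also the length in nats of the shortest hint that lets a first-order method cross it.

Third, we evaluate $H$ for the Gauss–Bernoulli signals of [3] and identify it with the replica barrier (Corollary 4 and Proposition 5). For example, with half the measurements at which the barrier disappears, the running time is about the fourth root of that of exhaustive search.

Several ingredients are borrowed. Tree versions of greedy pursuit are well known [12], and guessing to restart a stalled decoder is the idea of the Maxwell decoder [13]. Lemma 1 is a conditional first-moment bound of the kind used in [6]. Our search model combines the branching trees of [14] with matrix–vector queries. Likelihood-ratio bounds for such queries appear in [15], and the Gaussian conditioning is that of [16]. The new step is Lemma 2, which stops an arbitrary branch on top of the barrier.

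## II. The model

We observe
$$y=Fx_o+\sigma w,$$
where $F\in\mathbb R^{M\times N}$ and $w\in\mathbb R^M$ have independent $\mathcal N(0,1)$ entries and $\sigma\ge0$. We write $F_n$ for the $n$-th column of $F$.

The non-zero entries of $x_o$ are given numbers with $|t_1|\ge\dots\ge|t_k|>0$, placed at uniformly random distinct positions. Let $A_l$ be the set of positions of $t_1,\dots,t_l$. We work in the limit
$$k\to\infty,\qquad L:=\log(N/k)\to\infty,\qquad \frac{M}{kL}\to a\in(0,\infty).\tag{1}$$
The ratio $k/N$ may vanish arbitrarily slowly. The amplitudes and $\sigma$ may depend on $N$ in any way. Note that $k\log L=o(M)$.

### A. The barrier

Define
$$E_l=\sigma^2+\sum_{l'>l}t_{l'}^2,\qquad \Phi(l)=lL+\frac M2\log E_l .\tag{2}$$
Up to a constant and an error $o(M)$, $\Phi(l)$ is the value of $\frac M2\log\|y-Fx\|^2+L\|x\|_0$ at the best $l$-term approximation of $x_o$. Linearizing the logarithm gives the cost of [3], with a penalty proportional to the current residual.

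An estimate $\hat x$ *reaches level $E$* if $\sigma^2+\|\hat x-x_o\|^2\le E$. For $\sigma^2\le E\le E_0$, the barrier and the total ascent before level $E$ are
$$H(E)=\max_{i\le j}\,[\Phi(j)-\Phi(i)],\qquad \Lambda(E)=\sum_{j\ge1}[\Phi(j)-\Phi(j-1)]_+ .\tag{3}$$
In both expressions, $j$ ranges over the indices with $E_j\ge E$ and $E_j>0$. We have $H\le\Lambda$, with equality when $\Phi$ has a single ascending stretch.

Let $l_E$ be the first index with $E_l<E$, or $k$ if there is none. Then $E_{l_E}\le E$.

### B. First-order searches

A *first-order search* is a rooted tree grown by local rules. Every node except the root makes one query: a right product $Fv$ or a left product $F^\top u$.

The *view* of a node consists of $y$, its address in the tree, any random coins, and the queries and answers on the path from the root to it. As arbitrary measurable functions of its view, a node chooses:

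- a candidate $\hat x$;
- a finite number of children, possibly zero;
- the query of each child.

The rules may depend on $\sigma$ and $t_1,\dots,t_k$. The search reaches level $E$ if one of its candidates does. It need not identify that candidate.

AMP, ASP and iterative thresholding are searches with a single branch. Restarts are branches issuing from the root. A hint of $b$ nats, which may be any function of $(x_o,F,y)$, is covered by a root with $e^b$ children. Branches may also split and be pruned at every step.

A search that has at most $\mathcal N$ nodes on every input has *size* at most $\mathcal N$. To include searches that rely on pruning, we use a more permissive definition. For $0\le i\le k$, the *$i$-th truncated input* keeps $t_1,\dots,t_i$, deletes the other entries, and has noise variance $E_i$. The true input is the case $i=k$. Let $\mathcal K_i$ consist of $y$, the positions of $t_1,\dots,t_i$, and the corresponding columns of $F$. The search has size at most $\mathcal N$ if, on the $i$-th truncated input,
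$$\mathbb E[\text{number of nodes}\mid\mathcal K_i]\le\mathcal N\tag{4}$$
with probability $1-o(1)$, uniformly in $i$. Thus the budget must also be respected when the tail of the signal is replaced by noise of the same power.

### C. Two standard facts

**(F1)** If $B$ is an $M\times d$ standard Gaussian matrix and $d=o(M)$, then $\|B^\top B/M-I\|=o(1)$ with high probability [17].

We apply this to $B=[F_{S'},w]$, where $S'$ contains the support, has size $o(M)$, and is independent of $(F,w)$. For $p$ supported on $S'$, let $r=y-Fp$ and $E'=\sigma^2+\|x_o-p\|^2$. Uniformly in $p$,
$$\|r\|^2=(1+o(1))ME',\qquad \Big\|\tfrac1M[F_{S'},w]^\top r-(x_o-p,\sigma)\Big\|^2=o(E').\tag{5}$$

**(F2)** With high probability, for all unit vectors $u\in\mathbb R^M$ and all $s\in[0,1]$,
$$\#\{n:|F_n\cdot u|\ge s\sqrt{2L}\}\le CL^2Ne^{-s^2L},\tag{6}$$
where $C$ depends only on $a$.

To see this, use the relative Vapnik–Chervonenkis inequality [18]. With high probability, every half-space of Gaussian measure $P$ contains at most $2NP+O(M\log(N/M))$ columns. Here $P\le e^{-s^2L}$ and $M\log(N/M)=O(L^2Ne^{-L})$.

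## III. Algorithms for the hard phase

### A. Beam search

For a set $A$ of columns, let $\mathcal R(A)$ be the squared distance from $y$ to their span. Beam search of width $W$ starts from the list $\{\emptyset\}$. At step $l<M$, it extends every set in the list by one column in all possible ways, and keeps the $W$ distinct sets with smallest $\mathcal R$. It uses $W\,\mathrm{poly}(N)$ arithmetic operations.

**Theorem 1.** *Assume (1), fix $\eta>0$, and let $\sigma^2\le E\le E_0$. If $W\ge e^{H(E)+\eta M}$, then with high probability the list at step $l_E$ contains $A_{l_E}$, and the least-squares fit on this set reaches level $(1+\eta)E$.*

*If $\sigma=0$, double $W$ until a set with $\mathcal R=0$ appears. With high probability this returns $x_o$ exactly in $e^{H(0)+o(M)}\mathrm{poly}(N)$ operations, without knowledge of $k$ or of the amplitudes.*

The proof counts the sets that compete with $A_l$.

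**Lemma 1.** *Fix $\epsilon>0$. On any truncated input, with probability $1-o(1)$ uniformly in $i$, the following holds for all $l\le k$ with $E_l>0$:*
$$\mathbb E\big[\#\{A:|A|=l,\ \mathcal R(A)\le(1+\epsilon)ME_l\}\,\big|\,\mathcal K_i\big]\le\exp\Big(\max_{l'\le l}[\Phi(l)-\Phi(l')]+\epsilon M\Big).$$

*Proof.* Let $A'=A\cap A_i$, $l'=|A'|$ and $D=l-l'$. By (5), applied to the truncated input, $\mathcal R(A')\ge(1-o(1))ME_{l'}$ for all $A'$ at once. The number of sets $A$ with a given $l'$ is at most $2^k\binom ND\le e^{DL+O(k)}$. This settles the case $D=0$.

For $D\ge1$, the columns in $A\setminus A'$ are independent of $\mathcal K_i$. By rotation invariance, $X=\mathcal R(A)/\mathcal R(A')$ has the Beta law with parameters $\beta_1=(M-l)/2$ and $\beta_2=D/2$. Put $\mu=(M-k-2)/2\le\beta_1-1$. Then
$$\mathbb E X^{-\mu}\le\mathbb E X^{1-\beta_1}=\frac{\Gamma(\beta_1+\beta_2)}{\Gamma(\beta_1)\Gamma(\beta_2+1)}\le(eM/k)^{k/2}=e^{o(M)}.$$
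By Markov's inequality, the sets with a given $l'$ contribute at most
$$\exp\big(DL+\mu\log(E_l/E_{l'})+\epsilon M/2+o(M)\big).$$
The first two terms in the exponent sum to
$$\frac{2\mu}M[\Phi(l)-\Phi(l')]+\Big(1-\frac{2\mu}M\Big)DL\le[\Phi(l)-\Phi(l')]_++o(M).$$
Summing over $l'$ gives the claim. ∎

*Proof of Theorem 1.* By (5), $\mathcal R(A_l)\le(1+o(1))ME_l$. For $l\le l_E$, the maximum in Lemma 1 is at most $H(E)+L$.

Apply the lemma with $\epsilon=\eta/2$, followed by Markov's inequality and a union bound over $l$. With high probability, for every $l\le l_E$ with $E_l>0$, fewer than $W$ sets of size $l$ have residual at most $\mathcal R(A_l)$. If $E_l=0$, then $l=k$, and almost surely $A_k$ is the only set of size $k$ with zero residual.

By induction, $A_l$ is never discarded. The error of the least-squares fit follows from (5).

When $\sigma=0$, almost surely every set of size less than $M$ with zero residual contains $A_k$. The fit on such a set is $x_o$. ∎

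### B. First-order searches of the same cost

The ranking in beam search compares different branches. Replacing it by fixed thresholds gives a first-order search.

**Theorem 2.** *Assume (1). Fix $\eta,c>0$ and let $\max(\sigma^2,cE_0)\le E\le E_0$. There are two first-order searches of bounded depth that reach level $(1+\eta)E$ with high probability:*

*(a) one of size at most $e^{H(E)+\eta M}$;*

*(b) one with at most $e^{\Lambda(E)+\eta M}$ nodes on every input.*

*Proof.* Fix small $\epsilon,\delta>0$ and put $l_b=\min(b\lceil\delta k\rceil,l_E)$. Let $\mathcal Z$ be the set of vectors with squared norm at most $E_0$ and entries in $\sqrt{\epsilon E/(2k)}\,\mathbb Z$. A support of size at most $k$ carries $e^{O(k)}$ such vectors.

Let $z_b\in\mathcal Z$ be the restriction of $x_o$ to $A_{l_b}$, rounded towards zero. Then
$$\sigma^2+\|x_o-z_b\|^2\le E_{l_b}+\epsilon E/2 .\tag{7}$$
It therefore suffices to build trees that contain the path $z_0=0,z_1,z_2,\dots$

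*(a)* A node at depth $b$ holds a vector $z\in\mathcal Z$, queries $Fz$, and outputs $z$. Call it *fertile* if
$$l_b<l_E\qquad\text{and}\qquad\|y-Fz\|^2\le(1+\epsilon)ME_{l_b}.$$
The children of a fertile node are all the vectors of $\mathcal Z$ obtained by filling at most $l_{b+1}-l_b$ zero entries of $z$. Other nodes have no children. By (5) and (7), the path $(z_b)$ survives.

The support of a fertile vector lies in a set counted by Lemma 1. Each such set carries $e^{O(k)}$ vectors, each vector is held by $e^{O(k)}$ nodes, and each node has at most $e^{\delta kL+o(M)}$ children. The size is thus at most $\exp(H(E)+\epsilon M+\delta kL+o(M))$.

*(b)* We now restrict the children in advance. At stage $b$, a branch holding $z$ computes $r=y-Fz$ and $F^\top r$, and ranks the columns by $|F_n\cdot r|$. Put
$$\theta_b^2=\frac{2L(1+\epsilon)E_{l_b}}M,\qquad s_b=\big(\min(|t_{l_{b+1}}|/\theta_b,1)-\epsilon\big)_+ .$$
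Keep only the children for which all but $\delta^2k$ of the new entries lie among the top $CL^2Ne^{-s_b^2L}$ columns.

For $z=z_b$, Eq. (5) shows that all but $o(k)$ positions in $A_{l_{b+1}}\setminus A_{l_b}$ satisfy $|F_n\cdot r|/\|r\|\ge s_b\sqrt{2L}$. By (6), $z_{b+1}$ is a child of $z_b$.

Let $\xi_b=Mt_{l_{b+1}}^2/(2LE_{l_b})$. On every input, the logarithm of the number of children is at most
$$\delta kL\big[(1-\xi_b)_++3\epsilon+\delta\big]+o(M).$$
We compare this with the ascent of $\Phi$ on the following batch. Suppose $l_{b+2}<l_E$ and let $\kappa_b=E_{l_b}/E_{l_{b+2}}$. For $l_{b+1}<l\le l_{b+2}$,
$$\Phi(l)-\Phi(l-1)\ge L-\frac{Mt_l^2}{2E_l}\ge L(1-\kappa_b\xi_b).$$
Moreover,
$$(1-\xi_b)_+\le(1-\kappa_b\xi_b)_++\log\kappa_b,\qquad \sum_b\log\kappa_b\le2\log(1/c).$$
The last two stages contribute $O(\delta M)$. The tree therefore has at most $\exp(\Lambda(E)+O((\epsilon+\delta)M))$ nodes. ∎

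## IV. No first-order search beats the barrier

**Theorem 3.** *Assume (1) and $\sigma>0$. Fix $\eta\in(0,1)$ and let $\sigma^2\le E\le E_0$. Consider a first-order search of depth at most $T\ge1$ and size at most $\mathcal N$, where*
$$T\big(1+\log(E_0/\sigma^2)\big)=o(M),\qquad \mathcal N\le e^{H(E)-\eta M}.\tag{8}$$
*The probability that it reaches level $(1-\eta)E$ tends to zero.*

Restrictions on depth and noise are both necessary. With $M$ queries a branch reads the whole matrix. With $\sigma=0$, a single exact equation reveals the signal to a decoder with unlimited computing power that knows the amplitudes.

The proof compares the true input with a truncated one at the moment when a branch stands on top of the barrier. We first reduce to an instance that starts at the bottom. We then show that such a moment can be arranged, and finally bound its probability.

### A. Starting at the bottom

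We may assume $H:=H(E)>0$. Let $i<j$ attain the maximum in (3).

Reveal the positions and the columns of $t_1,\dots,t_i$. Subtract their contribution from $y$, delete these columns, and rescale so that $E_i=1$. From now on $y=Fx+\sigma w$ denotes the reduced instance, and $S$ is the support of $x$. In particular $\|x\|\le1$.

Queries to the original matrix can be answered by queries to the reduced one. Deleting coordinates does not increase the error of a candidate.

Let $\mathbb P$ be the law of this instance. Let $\mathbb Q$ be the law under which $y\sim\mathcal N(0,I)$, $F$ and $x$ are independent. For the search, $\mathbb Q$ is the $i$-th truncated input. The data $\mathcal K_i$ have the same distribution under $\mathbb P$ and $\mathbb Q$. Hence the $\mathcal K_i$-measurable event $\mathcal T$ in (4) has probability $1-o(1)$ under both.

Optimality of $(i,j)$ gives $\Phi(j)>\Phi(i)$ and $\Phi(j)\ge\Phi(j-1)$. With $\theta^2=2LE_j/M$, these imply, for large $N$,
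$$E_j\ge c_0:=e^{-3/a},\qquad t_l^2\le(1+o(1))\,\theta^2\quad\text{for } l\ge j.\tag{9}$$
In particular $\theta^2$ is of order $1/k$. In these units,
$$H=(j-i)L+\tfrac M2\log E_j.\tag{10}$$

Fix $0<\epsilon\le\eta c_0/10$. Let $J$ consist of the first $T+\lceil4\epsilon^{-4}\rceil+4$ coordinates, and let $S'=S\cup J$. Then $|S'|=o(M)$ and $\mathbb E\|x_J\|^2\to0$.

Let $\mathcal G$ be the event that (5) holds for $S'$, that (6) holds, and that $\|x_J\|=o(1)$. We fix the rates in these bounds so that $\mathbb P(\mathcal G)\to1$.

### B. Stopping on top

For a subspace $V$, write $\mathcal E(V)=\sigma^2+\mathrm{dist}(x,V)^2$.

A branch may query dense vectors, and one query may lower $\mathcal E$ by a large amount. We insert extra queries so that the error passes through $E_j$ at a time when a sparse vector nearly attains it. The extra queries depend on $x$, but describing them costs only $o(M)$ nats.

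**Lemma 2.** *There is a set $\Omega$ of $e^{o(M)}$ instruction strings with the following properties.*

*Each node address $\nu$ and each $\omega\in\Omega$ define a procedure that sees the same inputs as the search and makes at most $T+O(1)$ adaptive queries. It aborts if $\nu$ is not in the tree. Unless it aborts, it returns a vector $\tilde p$ in the span $V$ of its right queries.*

*If $\mathcal G$ holds and the search reaches level $(1-\eta)E$, then for some $(\nu,\omega)$,*
$$\operatorname{supp}\tilde p\subseteq S',\qquad E_j-2\epsilon\le\sigma^2+\|x-\tilde p\|^2\le E_j,\qquad \mathcal E(V)\ge E_j-4\epsilon .\tag{11}$$

*Proof.* Give each node one more child, which queries its candidate on the right. This doubles the number of nodes. Along a successful path, the right queries then span a space with $\mathcal E\le(1-\eta)E\le E_j-3\epsilon$.

We follow such a path and insert queries of two kinds, *dilutions* and *cleanings*. Let $V$ be the span of all right queries made so far. Let $V'\subseteq V$ be the span of the cleaning queries, which will be supported on $S'$. Write $p$ and $p'$ for the projections of $x$ on $V$ and $V'$, and define the gap
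$$G=\mathcal E(V')-\mathcal E(V)=\|p-p'\|^2 .$$
Initially $G=0$ and $\mathcal E(V')=1$. We maintain $G\le2\epsilon$, and we stop as soon as $\mathcal E(V')\le E_j-\epsilon$.

*Case $G<\epsilon$.* Take the next query of the path. Execute it if it is a left query, or if it leaves $G\le2\epsilon$.

Otherwise we dilute it. Let $v$ be its normalized component orthogonal to $V$. Choose, by a fixed rule, a unit vector $g$ supported on $J$ and orthogonal to $V$ and $v$. Querying $v\cos\beta+g\sin\beta$ would raise the gap to
$$G+\big(x\cdot v\,\cos\beta+x\cdot g\,\sin\beta\big)^2 .$$
This function of $\beta$ is $2$-Lipschitz. It exceeds $2\epsilon$ at $\beta=0$, and it is at most $\epsilon+o(1)$ at $\beta=\pi/2$. So some $\beta$ in a grid of mesh $\epsilon/2$ puts it in $[\epsilon,2\epsilon]$. We make that query and leave the original one pending.

*Case $G\ge\epsilon$.* We clean. Let $d=p-p'$, and let $d_{S'}$ be its restriction to $S'$. The vector $x-p'$ is supported on $S'$, and $d$ is orthogonal to $x-p$. Hence
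$$d_{S'}\cdot(x-p')=d\cdot(x-p')=G .$$
Since $\|x-p'\|\le1$, this gives $\|d_{S'}\|\ge G$. Therefore
$$0\le d_{S'}\cdot(x-p)=G-\|d_{S'}\|^2\le G-\epsilon^2 .\tag{12}$$
The direction $d_{S'}$ is thus more useful to $V'$ than to $V$.

Let $\delta=\epsilon^2/10$. Take a vector $z$ supported on $S'$ with $\|z-d_{S'}\|\le\delta$, to be specified below. Then $\|z\|^2\le3\epsilon$. Choose a unit vector $g$ supported on $J$ and orthogonal to $V$ and $z$, and query $g+\epsilon z$.

The components of this query orthogonal to $V$ and to $V'$ both have squared norm in $[1,1+3\epsilon^3]$. Let $\Delta$ and $\Delta'$ be the resulting decreases of $\mathcal E(V)$ and $\mathcal E(V')$. By (12) and the identity before it,
$$\sqrt\Delta\le\epsilon(G-\epsilon^2+\delta)+o(1),$$
$$\epsilon(G-\delta-4\epsilon^4)-o(1)\le\sqrt{\Delta'}\le\epsilon(G+\delta)+o(1).$$
It follows that $\Delta\le\Delta'$ and $\epsilon^4/2\le\Delta'\le\epsilon$. In particular, cleaning does not increase the gap.

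*Termination.* There are at most $2\epsilon^{-4}$ cleanings, and every dilution is followed by a cleaning. So $J$ is large enough for all the choices of $g$.

If the whole path were executed, we would have $\mathcal E(V')\le\mathcal E(V)+2\epsilon\le E_j-\epsilon$. The process therefore stops. At that time $\mathcal E(V')\ge E_j-2\epsilon$ and $\mathcal E(V)\ge E_j-4\epsilon$. A point $\tilde p$ closest to $p'$ in an $\epsilon$-net of the unit ball of $V'$ satisfies (11).

*The instructions.* To specify $z$, choose a point $\tilde d$ closest to $d$ in a $\delta/2$-net of the unit ball of $V$. At most $4(k+|J|)/\delta^2$ of its entries exceed $\delta/(2\sqrt{k+|J|})$ in absolute value. Use one bit for each of them to say whether it lies in $S'$. Let $z$ keep the entries that do and vanish elsewhere. Then $\|z-d_{S'}\|\le\delta$.

All nets are fixed in the Gram–Schmidt bases of the queries. The string $\omega$ records the times of the insertions, the angles, the net points and these bits. Its length is $O_\epsilon(k+T)=o(M)$.

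Let $\nu$ be the last node whose query was executed or diluted. Given $(\nu,\omega)$, the process can be replayed without knowing $x$. The replay executes the queries of all strict ancestors of $\nu$, so it detects whether $\nu$ is in the tree. On other inputs it also aborts if an instruction cannot be carried out. ∎

### C. The probability of standing on top

Fix $(\nu,\omega)$. Let $U$ be the span of $y$, of $FV$, and of the left queries. When the procedure ends, we also reveal $F^\top u$ for all $u\in U$. Let $\mathcal H$ be the resulting history, including $\mathcal K_i$ and the coins. We have $\dim U\le T+O(1)$.

The residual $r=y-F\tilde p$ lies in $U$. Put $u=r/\|r\|$ and
$$c_l=\min(t_l^2/\theta^2,1),\qquad s_l=(\sqrt{c_l}-\epsilon)_+ .$$
On $\mathcal G$, Eq. (11) implies the following four statements for large $N$.

- **(A1)** $\|y\|^2\le(1+\epsilon)M$ and $\mathcal E(V)\ge E_j-4\epsilon$.
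- **(A2)** $\|P_U(y-Fx)\|^2/\sigma^2\ge M(\sigma^2/E_j-\epsilon)$.
- **(A3)** The support of $\tilde p$ has at most $M$ elements and contains at least $j-i$ elements of $S$.
- **(A4)** The bound (6) holds for $u$. Apart from at most $\epsilon k$ exceptions, every entry $t_l$ whose position $n$ is outside the support of $\tilde p$ satisfies $|F_n\cdot u|\ge s_l\sqrt{2L}$.

Statement (A1) follows from (5) and (11). For (A2), the left side is at least $(w\cdot r)^2/\|r\|^2$, which (5) evaluates. For (A3), a vector using fewer than $j-i$ true positions would have $\sigma^2+\|x-\tilde p\|^2\ge E_{j-1}>E_j$. For (A4), Eq. (5) shows that the numbers $F_n\cdot r/M-t_l$ have sum of squares $o(1)$. All but $o(k)$ of them are therefore below $\epsilon\theta/2$ in absolute value, while $\|r\|^2\le(1+o(1))ME_j$.

Let $\mathcal A$ be the event that the procedure does not abort and that (A1)–(A4) hold. It depends only on $(x,\mathcal H)$. We bound the likelihood ratio on $\mathcal A$, and then the conditional probability of $\mathcal A$ under $\mathbb Q$.

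*The likelihood ratio.* Let $\varphi_v$ be the density of $\mathcal N(0,vI_M)$. Then $d\mathbb P/d\mathbb Q=\varphi_{\sigma^2}(y-Fx)/\varphi_1(y)$.

Each query reveals a linear function of $F$ chosen from the past. By induction on the queries [16], under $\mathbb Q$ and given $(x,\mathcal H)$, the block $P_U^\perp FP_V^\perp$ is still standard Gaussian. Since $U$ contains $y$ and $FV$,
$$P_U^\perp(y-Fx)=-P_U^\perp FP_V^\perp x .$$
Integrating over the block gives
$$\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P}{d\mathbb Q}\,\Big|\,x,\mathcal H\Big]=\Big(\frac{\mathcal E(V)}{\sigma^2}\Big)^{\dim U/2}\mathcal E(V)^{-M/2}\exp\Big(\frac{\|y\|^2}2-\frac{\|P_U(y-Fx)\|^2}{2\sigma^2}\Big).$$
The first factor is $e^{o(M)}$ by (8). On $\mathcal A$, the whole expression is therefore at most
$$\exp\Big(-\frac M2\log E_j+\frac M2\,\frac{E_j-\sigma^2}{E_j}+O(\epsilon M)\Big).\tag{13}$$
Here and below, the constant in $O(\epsilon M)$ depends only on $a$.

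*The conditional probability.* Under $\mathbb Q$, the positions of the entries of $x$ are uniform given $\mathcal H$.

There are at most $3^k$ ways to choose the set $B$ of indices $l$ placed in the support of $\tilde p$, together with the exceptions in (A4). Place the entries one at a time. An index in $B$ meets its constraint with probability at most $O(L)e^{-L}$. By (6), any other non-exceptional index does so with probability at most $O(L^2)e^{-s_l^2L}$.

Since $s_l^2\ge c_l-2\epsilon$,
$$\mathbb Q(\mathcal A\mid\mathcal H)\le\max_{|B|\ge j-i}\exp\Big(-L\sum_{l>i}c_l-L\sum_{l\in B}(1-c_l)+O(\epsilon M)\Big).$$
The numbers $1-c_l$ are non-negative and non-decreasing in $l$. The maximum is therefore attained at $B=\{i+1,\dots,j\}$. By (9),
$$L\sum_{l>j}c_l=\frac M2\,\frac{E_j-\sigma^2}{E_j}+o(M).$$
Hence
$$\mathbb Q(\mathcal A\mid\mathcal H)\le\exp\Big(-(j-i)L-\frac M2\,\frac{E_j-\sigma^2}{E_j}+O(\epsilon M)\Big).\tag{14}$$

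*Proof of Theorem 3.* Multiply (13) by (14). The terms in $(E_j-\sigma^2)/E_j$ cancel, and by (10) what remains is the barrier:
$$\mathbb P(\mathcal A\cap\mathcal T)\le e^{-H+O(\epsilon M)}\,\mathbb Q(\mathcal T\text{ holds and }\nu\text{ is in the tree}).$$
By (4), the probabilities on the right sum over $\nu$ to at most $2\mathcal N$. By Lemma 2, the search succeeds with probability at most
$$\mathbb P(\mathcal G^c)+\mathbb P(\mathcal T^c)+2\mathcal N\,|\Omega|\,e^{-H+O(\epsilon M)} .$$
This tends to zero when $\epsilon$ is small enough in terms of $\eta$ and $a$. ∎

## V. Statistical physics analysis

### A. Gauss–Bernoulli signals

As in [3], let the entries of $x_o$ be independent with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. Assume
$$\rho\to0,\qquad\rho N\to\infty,\qquad\alpha:=M/N=(a+o(1))\,\rho\log(1/\rho).$$
We condition on the list of non-zero values, which the first-order searches may know. This puts us in the setting of Sec. II.

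For a standard Gaussian variable $Z$, let
$$m(\tau)=\mathbb E\big[Z^2\mathbf 1_{|Z|<\tau}\big],\qquad a_*=\max_{\tau>0}\frac{2m(\tau)}{\tau^2}\approx0.428 .$$
The function $\tau m'-2m$ vanishes at $0$, increases on $(0,1)$, and then decreases to $-2$. So $2m(\tau)/\tau^2$ is unimodal, and it tends to zero at both ends.

For $0<a<a_*$, the equation $2m(\tau)=a\tau^2$ thus has two positive roots $\tau_-<\tau_+$. Define
$$h(a)=\mathbb P(\tau_-<|Z|<\tau_+)-a\log\frac{\tau_+}{\tau_-}.\tag{15}$$

**Corollary 4.** *In this setting, let $0<a<a_*$.*

*(i) If $\sigma=0$, beam search recovers $x_o$ exactly, with high probability, in $\binom Nk^{h(a)+o(1)}\mathrm{poly}(N)$ operations.*

*(ii) Suppose $N^{-\kappa}\le\sigma^2=o(k)$ for a fixed $\kappa$, and fix $0<\delta<m(\tau_-)$. Among first-order searches of depth $o(M/\log N)$, the least size needed to reach level $\delta k$ with high probability is $\binom Nk^{h(a)+o(1)}$. The shortest hint that lets a single branch of this depth do so has $(h(a)+o(1))\log\binom Nk$ nats.*

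*Proof.* We have $\log\binom Nk=(1+o(1))kL$. If $l/k\to q=\mathbb P(|Z|>\tau)$, then $|t_l|\to\tau$ and $E_l/k\to m(\tau)$ in probability. Hence
$$\frac{\Phi(l)-\Phi(l-1)}L\to1-\frac{a\tau^2}{2m(\tau)},$$
uniformly for $q$ in compact subsets of $(0,1)$. Each remaining step ascends by at most $L$.

The limit is positive exactly for $\tau_-<\tau<\tau_+$. Using $dm=-\tau^2dq$ and $m(\tau_\pm)=a\tau_\pm^2/2$, its integral in $q$ over this range is $h(a)$. So $H(E)$ and $\Lambda(E)$ both equal $(h(a)+o(1))kL$ whenever $E/k$ stays below $m(\tau_-)$.

Now apply Theorems 1–3. In Theorem 2(b), the address of the successful node serves as the hint. ∎

Numerically, $h(a_*/2)\approx0.25$. For noiseless signals whose non-zero entries have equal magnitude, Eq. (3) gives instead
$$\frac{H(0)}{kL}\to1-\frac a2+\frac a2\log\frac a2\qquad(0<a<2).$$

### B. The replica barrier

Let $I(\gamma)$ and $\mathrm{mmse}(\gamma)$ be the mutual information and the minimum mean-square error for one Gauss–Bernoulli entry, observed in Gaussian noise of variance $1/\gamma$.

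Up to sign and an additive constant, the noiseless replica-symmetric potential [2] is
$$\Psi(\gamma)=I(\gamma)-\tfrac\alpha2\log\gamma .$$
By [19], $2\Psi'=\mathrm{mmse}-\alpha/\gamma$. Its stationary points are therefore the state-evolution fixed points of Bayes-optimal AMP. Its barrier is
$$\Delta\Psi=\sup_{\gamma\le\gamma'}[\Psi(\gamma')-\Psi(\gamma)].$$

**Proposition 5.** *For $0<a<a_*$, as $\rho\to0$,*
$$\Delta\Psi=(h(a)+o(1))\,\rho\log(1/\rho).$$
*The exponential factor in Corollary 4 is thus $\exp\big((1+o(1))N\Delta\Psi\big)$.*

*Proof.* Take $L=\log(1/\rho)$ here. Bayes' formula gives
$$\mathrm{mmse}(\gamma)=\frac\rho{1+\gamma}+\frac{\rho\gamma}{1+\gamma}\,\mathbb E\left[\frac{Z^2}{1+\frac\rho{1-\rho}(1+\gamma)^{-1/2}e^{\gamma Z^2/2}}\right].$$
With $\gamma=2L/\tau^2$, it follows that $\mathrm{mmse}/\rho\to m(\tau)$ for each $\tau>0$.

We check that $\Psi'<0$ outside a fixed compact range of $\tau$. For $\tau^2>4/a$, this follows from $\mathrm{mmse}\le\rho$.

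For small $\tau$, put $b=2L+\log(1+\gamma)$. The expectation above is at most
$$\mathbb E\big[Z^2\min(1,e^{(b-\gamma Z^2)/2})\big]\le C(b/\gamma)^{3/2}.$$
Thus $\gamma\,\mathrm{mmse}\le\rho+C\rho\,b^{3/2}\gamma^{-1/2}$. This is less than $\alpha$ once $\gamma/L$ exceeds a constant depending on $a$.

Dominated convergence now gives
$$\frac{\Delta\Psi}{\rho L}\to\int_{\tau_-}^{\tau_+}\Big(\frac{2m(\tau)}{\tau^3}-\frac a\tau\Big)d\tau .$$
Integrate the first term by parts. The boundary terms cancel, and the result is (15). ∎

## VI. Conclusion

At high compression, one explicit quantity governs the hard phase. The barrier of the $\ell_0$ cost along the best approximations of the signal bounds the running time of an agnostic beam search. It is also the optimal exponent among first-order searches. For Gauss–Bernoulli signals it coincides with the replica barrier, which therefore measures how much information an informed initialization must carry.

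The lower bound concerns a query model and does not cover all algorithms. For instance, lattice reduction recovers suitable discrete signals from very few noiseless measurements [20].

Two questions remain open here. One is whether communication between branches can lower the exponent near the threshold. The other is whether the replica barrier remains a lower bound, with constant one, at a fixed density $\rho$. Our proof uses that the columns of the support are nearly orthogonal, and this fails at fixed $\rho$.
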